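# MATS in High Dimensions: Universality and the Sharp Range of the Wild Bootstrap under Marginal Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified ANOVA-type statistic (MATS) of Friedrich and Pauly is a scale invariant statistic for heteroscedastic MANOVA with possibly singular covariance matrices. Its theory was developed for a fixed number $d$ of endpoints. We let $d$ grow and impose no condition on the dependence between endpoints. The number of groups is fixed, the same linear hypothesis is tested for every endpoint, and the standardized marginal moments of some order $q>2$ are bounded. Let $n$ be the smallest group size, let $\log d=o(n)$, and let $f$ be the effective dimension of the standardized contrasts.

We prove that the unmodified MATS has the law predicted by Gaussian theory, and that its wild bootstrap with symmetric weights is consistent, whenever $f=o(n^{2-4/q})$. This condition is necessary for uniform validity. At $f$ of order $n^{2-4/q}$ there are null models that no test can reliably separate from Gaussian alternatives which the MATS detects. For $q>4$ the range exceeds the known barrier $f=o(n)$ for the statistic built from the true variances, and it includes models in which the parametric bootstrap is inconsistent.

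The positive results follow from a universality theorem for sums of smooth functions of the endpoint-wise Wald statistics. With an arbitrarily small loss in the exponent, it extends to Fisher's combination test. It also extends to the number of rejected endpoints, with exponent $\min(1,2-4/q)$ and the same loss.

## 1. Motivation and Introduction

Studies in genomics or imaging record thousands of endpoints on a few groups of subjects. The endpoints have different units, the groups have different covariance matrices, and all empirical covariance matrices are singular. An investigator may have some idea of the tails of a single endpoint, but rarely of the joint distribution.

For a fixed number of endpoints, Friedrich and Pauly [8] showed that marginal information suffices. Their MATS studentizes with the empirical variances only. It can be calibrated by a parametric, a wild or a nonparametric bootstrap under finite second moments. They recommended the parametric version and left the high-dimensional case open.

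Existing high-dimensional theory for scale invariant sum-type tests restricts the joint distribution. Srivastava and Kubokawa [14] and Feng et al. [7] use linear factor models and eigenvalue conditions. After a bias correction, the latter reach dimensions up to about $n^3$. Normal-reference methods [18] relax the eigenvalue conditions. Xu, Zhang and Wu [17] and Wang and Xu [16] allow arbitrary covariance matrices, but their statistics are not scale invariant, and they assume moment bounds for inner products or quadratic forms of the observations.

Sharp thresholds are known for two neighbouring problems. For maxima, see Kock and Preinerstorfer [11] and, in the studentized case, Su and Zhao [15]. For the squared norm of an unstudentized mean, Naumov et al. [12] show, under fourth moments and a spectral condition, that Gaussian approximation holds uniformly if and only if the effective dimension is $o(n)$. Their counterexample, like that of Fang and Koike [6], is a Gaussian scale mixture, and it has all moments. Hence the usual strategy of replacing estimated variances by true ones and then applying a central limit theorem cannot pass this barrier.

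We show that studentization removes the barrier. Assume a fixed number of groups, the same hypothesis for all endpoints, bounded standardized marginal $q$th moments and $\log d=o(n)$. Write $f$ for the effective dimension. We obtain the following.

- The MATS is approximated by its Gaussian counterpart and by its wild bootstrap if $f=o(n^{2-4/q})$. So is the sum of any smooth function of the endpoint-wise Wald statistics whose derivatives grow polynomially (Theorems 2.1 and 3.1).
- For any fixed $\varepsilon>0$, the same holds for Fisher's combination if $f\le n^{2-4/q-\varepsilon}$, and for the number of $p$-values below a threshold if $f\le n^{\min(1,2-4/q)-\varepsilon}$ (Theorems 2.2 and 3.1). This justifies, for non-normal data, calculations that treat correlated test statistics as jointly normal, as in Efron [4].
- The condition $f=o(n^{2-4/q})$ cannot be relaxed for the MATS. No other test combines validity over the moment class with Gaussian power beyond this order (Theorem 4.2).

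The proofs use Lindeberg's replacement method. The main new step is to combine a concentration bound with two properties of a Wald statistic: it is even, and it is asymptotically pivotal. Three further ideas are borrowed. These are Hoeffding's comparison of two independent randomizations [9], the subsample conditioning used for characteristic functions of studentized statistics (see Bentkus and Götze [2]), and the contamination argument of Bahadur and Savage [1].

Section 2 introduces the model and states the universality theorems. Section 3 treats the bootstrap. Section 4 derives tests and confidence regions and shows that the thresholds are sharp. Section 5 concludes, and all proofs are collected in Section 6.

## 2. Statistical Model, Hypotheses and Test Statistics

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The observations are
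$$X_{ik}=\mu_i+\epsilon_{ik}\in\mathbb R^d,\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$
Put $N=\sum_i n_i$ and $n=\min_i n_i\ge2$. The design need not be balanced. For fixed $q>2$ and $K\ge1$ we assume:

1. The errors are independent, centered, and identically distributed within each group, with variances $0<\sigma_{is}^2<\infty$, $s=1,\dots,d$.
2. The standardized errors $e_{iks}=\epsilon_{iks}/\sigma_{is}$ satisfy $\mathrm E|e_{iks}|^q\le K$.

The correlation matrices $R^{(i)}$ of the groups are arbitrary. Throughout,
$$\rho=n^{-1+2/q}.$$

We test $H_0:(H\otimes I_d)\mu=0$, where $H$ is an $r\times a$ matrix whose rows are, without loss of generality, orthonormal. This covers the main effects and interactions of a factorial design.

Let $\bar X_s,\mu_{\cdot s}\in\mathbb R^a$ collect the empirical and the true group means of endpoint $s$. Put $D_s=\operatorname{diag}(\sigma_{is}^2/n_i)$, and define $\hat D_s$ in the same way from the empirical variances $\hat\sigma_{is}^2$. The MATS of [8] is then
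$$Q_N=\sum_{s=1}^d Q_{Ns},\qquad Q_{Ns}=(H\bar X_s)^\top(H\hat D_sH^\top)^+H\bar X_s .$$
More generally, in the spirit of combination tests [13], we study
$$F_N=\sum_{s=1}^d h(Q_{Ns}),\qquad\text{and we put } g(z)=h(|z|^2),\quad z\in\mathbb R^r .$$
All these statistics are invariant under changes of units.

To define the Gaussian counterpart, let $H_i$ be the $i$th column of $H$ and set
$$b_{is}=\frac{\sigma_{is}}{\sqrt{n_i}}(HD_sH^\top)^{-1/2}H_i,\qquad \delta_s=(HD_sH^\top)^{-1/2}H\mu_{\cdot s},\qquad \Omega_{ss'}=\sum_i R^{(i)}_{ss'}\,b_{is}b_{is'}^\top .$$
The block matrix $\Omega$ is the covariance matrix of the standardized contrasts, and $\Omega_{ss}=I_r$. The hypothesis states that $\delta=(\delta_s)_s$ vanishes. With $Z=(Z_s)_s\sim\mathcal N(0,\Omega)$, define
$$F_\delta=\sum_s g(Z_s+\delta_s),\qquad \omega=\|\Omega\|_F,\qquad f=\frac{(\operatorname{tr}\Omega)^2}{\operatorname{tr}\Omega^2}=\frac{(rd)^2}{\omega^2}.$$
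The *effective dimension* $f$ lies between $1$ and $rd$. For the MATS, $F_0$ is the weighted sum of $\chi_1^2$ variables found in [8], and its standard deviation is $\sqrt2\,\omega$. Lemma 6.5 shows that $\omega$ is also the scale of $F_0$ in the other examples below.

We use two regularity conditions on $g$.

**(S)** $g\in C^6$, and its derivatives of order $0,\dots,6$ are bounded by $K(1+|z|)^K$.

**(R$_\gamma$)** Here $0<\gamma\le2$. The function $g$ is Borel, $|g(z)|\le K(1+|z|)^K$, and for all $0<t\le1\le L$,
$$\int_{|z|\le L}\operatorname{osc}_t(z)\,dz\le KL^Kt^\gamma,\qquad \operatorname{osc}_t(z)=\sup_{|x-z|<t,\ |y|<t}|g(x+y)+g(x-y)-2g(x)| .$$

The MATS satisfies (S). By Lemma 6.6, every convex $g$ of polynomial growth satisfies (R$_2$) for a suitable $K$. Examples are Fisher's function $h(x)=-2\log\Pr(\chi_r^2>x)$ and $h(x)=x^{p/2}$ with $p\ge1$. Every monotone $h$ of polynomial growth satisfies (R$_1$). An example is $h(x)=\mathbb 1\{x>x_0\}$, for which $F_N$ counts the rejected endpoints.

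Let $\Phi$ be the class of $C^3$ functions whose derivatives of order $0,\dots,3$ are bounded by one. It is translation invariant, so no centering is needed below. Unless stated otherwise, the constants $C,c>0$ depend only on $a,q,K$, on the law of the bootstrap weights, and on $\gamma,\varepsilon$ where these occur.

**Theorem 2.1.** *Assume (1), (2), (S) and $\max_s|\delta_s|\le K$. For all $\tau\ge\max(\omega,|\delta|^2)$ and $\phi\in\Phi$,*
$$\big|\mathrm E\phi(F_N/\tau)-\mathrm E\phi(F_\delta/\tau)\big|\le C\big\{(d\rho/\tau)^{1/2}+de^{-cn}\big\}.\tag{2.1}$$

Under $H_0$ we may take $\tau=\omega$. The first term is then at most $(f/n^{2-4/q})^{1/4}$. In particular, if $d=o(n^{2-4/q})$, the approximation holds for every joint distribution with the given marginal moments.

**Theorem 2.2.** *Assume (1), (2), (R$_\gamma$) and $\max_s|\delta_s|\le K$. Put $\beta=\min(\gamma,2-4/q)$ and fix $\varepsilon>0$. If $\tau\ge\max(\omega,|\delta|^2)$ and $(d/\tau)^2\le n^{\beta-\varepsilon}$, then for all $\phi\in\Phi$,*
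$$\big|\mathrm E\phi(F_N/\tau)-\mathrm E\phi(F_\delta/\tau)\big|\le C\big\{n^{-c}+de^{-cn}\big\}.\tag{2.2}$$

The condition on $d/\tau$ holds whenever $f\le n^{\beta-\varepsilon}$.

## 3. Bootstrap Procedures

### 3.1 The Wild Bootstrap

Let $W_{ik}$ be i.i.d. weights, independent of the data $X$. Their law is fixed and symmetric, with variance one and all moments finite. Both choices examined in [8], Rademacher and standard normal weights, are allowed. Let $F_N^\star$ and $Q^\star_{Ns}$ be computed from
$$X_{ik}^\star=W_{ik}(X_{ik}-\bar X_{i\cdot}),$$
with the variances re-estimated in the bootstrap sample.

**Theorem 3.1.** *Assume (1) and (2). Let $\mu$ be arbitrary, $\tau\ge\omega$ and $\phi\in\Phi$. Under (S), the quantity*
$$\mathrm E\,\big|\mathrm E\{\phi(F_N^\star/\tau)\mid X\}-\mathrm E\phi(F_0/\tau)\big|^2$$
*is bounded by the right-hand side of (2.1). Under (R$_\gamma$) and $(d/\tau)^2\le n^{\beta-\varepsilon}$, it is bounded by the right-hand side of (2.2).*

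### 3.2 The Parametric Bootstrap

The parametric bootstrap statistic $Q_N^*$ is the MATS of centered Gaussian samples with the empirical covariance matrices. The ranks of these matrices sum to less than $N$, so they cannot reproduce a larger effective dimension.

**Proposition 3.2.** *Assume (1), (2) with $q>4$, and $H_0$. Let $N=O(n)$, $\log d=o(n)$, $f/n\to\infty$ and $f=o(n^{2-4/q})$. Then*
$$\sup_x|\Pr(Q_N^*\le x\mid X)-\Pr(Q_N\le x)|\ge\tfrac12-o_P(1).$$

## 4. Statistical Applications

In this section $n\to\infty$. The quantities $a,q,K$ and $g$ are fixed, and the model may otherwise change with $n$.

### 4.1 Statistical Tests and Confidence Regions

To pass from smooth test functions to quantiles we need one more condition.

**(C)** $g$ is convex and of polynomial growth. Outside a closed null set it is $C^2$ with positive definite Hessian.

This holds for $h(x)=x^{p/2}$ with $p>1$, hence for the MATS. It also holds for Fisher's function, because the hazard rate of the $\chi_r$ distribution has a positive derivative.

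Fix $\alpha\in(0,1)$. Let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $F_0$, let $c^\star_{1-\alpha}$ be the conditional quantile of $F_N^\star$, and put $\varphi^\star=\mathbb 1\{F_N>c^\star_{1-\alpha}\}$.

**Corollary 4.1.** *Assume (1), (2), (C) and $\log d=o(n)$. Suppose that either (S) holds and $f=o(n^{2-4/q})$, or $f\le n^{2-4/q-\varepsilon}$ for a fixed $\varepsilon>0$.*

*(a) For all $\mu$, and all $\mu_0$ satisfying $H_0$,*
$$\sup_x|\Pr\nolimits_{\mu_0}(F_N\le x)-\Pr(F_0\le x)|\to0,\qquad \sup_x|\Pr\nolimits_\mu(F_N^\star\le x\mid X)-\Pr\nolimits_{\mu_0}(F_N\le x)|\xrightarrow{\Pr}0 .$$
*In particular, $\mathrm E_{\mu_0}\varphi^\star\to\alpha$.*

*(b) If $\max_s|\delta_s|\le K$, then $\mathrm E_\mu\varphi^\star-\Pr(F_\delta>c_{1-\alpha})\to0$. If moreover $|\delta|^2/\omega\to\infty$, then $\mathrm E_\mu\varphi^\star\to1$.*

Against these alternatives, the test thus has the power that it would have for Gaussian data with known covariance matrices. Applying (a) to the MATS of the centered data shows that the ellipsoid
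$$\Big\{(\theta_s)_s:\ \sum_s(H\bar X_s-\theta_s)^\top(H\hat D_sH^\top)^+(H\bar X_s-\theta_s)\le c^\star_{1-\alpha}\Big\}$$
covers $(H\mu_{\cdot s})_s$ with probability tending to $1-\alpha$.

### 4.2 Sharpness of the Thresholds

**Theorem 4.2.** *Fix $H$, $\lambda>0$ and $K>\mathrm E|\mathcal N(0,1)|^q$. Let $n_1=\dots=n_a=n$ and $d=\lceil n^{2-4/q}\log n\rceil$. For large $n$ there are a null model $P_0$ satisfying (1) and (2), and an alternative $P_1$ with independent standard normal errors, with the following properties.*

*(a) Under $P_0$, $f\sim C_0(n/\lambda)^{2-4/q}$, where $C_0$ does not depend on $\lambda$.*

*(b) For every $g$ satisfying (C), $\mathrm E_{P_1}\varphi^\star\to1$ and $\Pr(F_\delta>c_{1-\alpha})\to1$ under $P_1$.*

*(c) Every test $\varphi$ satisfies $\mathrm E_{P_0}\varphi\ge(1-\lambda/n)^n\,\mathrm E_{P_1}\varphi$.*

*(d) For the MATS, both convergences displayed in Corollary 4.1(a) fail under $P_0$ along every subsequence.*

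Taking $\lambda$ large gives an exact criterion. In the setting of the theorem, the Gaussian approximation and the wild bootstrap of the MATS are uniformly valid over the null models with $d\le n^2$ and $f\le f_n$ **if and only if** $f_n=o(n^{2-4/q})$.

Taking $\lambda$ small shows that the obstruction is not specific to the MATS. Any test that shares its power under $P_1$ has asymptotic size at least $e^{-\lambda}$ at a null model with $f\asymp n^{2-4/q}$.

The additional restriction for counts in Theorem 2.2 is also needed. Take $a=r=1$, $d=n$ and independent Rademacher entries, so that $f=n$. Then $Q_{Ns}$ has an atom of mass at least $c/\sqrt n$ at some $x_n\in[1,2]$. For one of the functions $\mathbb 1\{x>x_n\}$ and $\mathbb 1\{x\ge x_n\}$, the means of the binomial variables $F_N$ and $F_0$ therefore differ by at least $c\sqrt n/2$. This is the order of their standard deviations. Both functions satisfy (R$_1$) with a constant independent of $n$, so (2.2) does not extend to $f=n$ when $\gamma=1$.

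## 5. Conclusions and Discussion

For a fixed factorial design, the principle of [8] that marginal moments suffice remains true in high dimensions up to $f=o(n^{2-4/q})$, provided that $\log d=o(n)$. For $q>4$, estimating the variances enlarges the range of validity. It cancels fluctuations of the lengths of the observation vectors, which would otherwise dominate once $f$ exceeds $n$. In that region the wild bootstrap is consistent and, for comparable group sizes, the parametric bootstrap is not.

These statements are asymptotic, and we report no simulations. They do not contradict the liberal behaviour of the wild bootstrap seen in [8] for groups of ten or twenty subjects. We have not treated a growing number of groups or hypotheses that mix endpoints. We do not claim that the rate in (2.1) is optimal or that the loss $\varepsilon$ in Theorem 2.2 is necessary.

## 6. Proofs

We may assume that $n$ is large and that $\eta:=d\rho/\tau\le1$, since the bounds are otherwise trivial. We number the individuals by a single index $k\le N$. For $k$ in group $i$ put $\pi_k=1/n_i$, and define
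$$\xi_{ks}=\sqrt{\pi_k}\,e_{ks}b_{is},\qquad S_s=\sum_k\xi_{ks},\qquad V_s=\sum_k\xi_{ks}\xi_{ks}^\top,\qquad \hat M_s=\sum_i\frac{\hat\sigma_{is}^2}{\sigma_{is}^2}b_{is}b_{is}^\top .$$
If $\hat M_s$ is invertible, then $Q_{Ns}=|\mathbf t_s|^2$ with $\mathbf t_s=\hat M_s^{-1/2}(S_s+\delta_s)$.

The vector $\xi_k=(\xi_{ks})_s$ has covariance matrix $\Omega_k\preceq\pi_k\Omega$. Hence
$$\sum_k\pi_k=a,\qquad \mathrm E|\xi_{ks}|^q\le C\pi_k^{q/2},\qquad \|\Omega_k\|_F\le C\pi_k\tau.\tag{6.1}$$
Let $\ell(x)=\min(|x|^2,|x|^4)$. Since $\ell(x)\le|x|^{\min(q,4)}$, $\pi_k\le1/n$ and $n^{1-q/2}=\rho^{q/2}$, (6.1) gives
$$\mathrm E\ell(\xi_{ks})\le C\pi_k\rho,\qquad \mathrm E|\xi_k|^q\le C\pi_k(\eta\tau)^{q/2}.\tag{6.2}$$

We repeatedly use the Burkholder–Rosenthal inequality [3]: for martingale differences $d_k$ and $p\ge2$,
$$\mathrm E\Big|\sum_k d_k\Big|^p\le C_p\,\mathrm E\Big(\sum_k\mathrm E(d_k^2\mid\mathcal F_{k-1})\Big)^{p/2}+C_p\sum_k\mathrm E|d_k|^p.\tag{6.3}$$

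### 6.1 A concentration bound

In this subsection the $\xi_k$ may be any independent centered vectors that satisfy (6.1) and have blocks of dimension at most $2r$.

Let $\mathcal G_j$ be the class of $C^j$ functions $A(u,v)$ of a vector and a symmetric matrix whose derivatives of order $0,\dots,j$ are bounded by
$$w(u,v)=C(1+|u|)^C\,\mathbb 1\{\|v\|\le5\}.$$
Two facts will be used without further comment.

First, let $v\succeq0$. The derivatives of $x\mapsto A(u+x,v+xx^\top)$ up to order $j$ are bounded by $Cw(u,v)$, uniformly in $x$. Indeed, they vanish unless $\|v\|\le5$ and $|x|^2\le5$.

Second, $w(S_s,V_s)$ has bounded moments of every order, also if summands are omitted. On $\{\|V_s\|\le5\}$ we have $S_s=\sum_k\xi_{ks}\mathbb 1\{|\xi_{ks}|^2\le5\}$. This sum has bounded terms, bounded mean and bounded variance, so (6.3) applies.

**Lemma 6.1.** *Let $A_s\in\mathcal G_3$, $\Gamma_s=\sum_k\operatorname{Cov}(\xi_{ks})$ and $\bar A_s=\mathrm EA_s(\mathcal N(0,\Gamma_s),\Gamma_s)$. Form $S_s,V_s$ from all summands or from all but one.*

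*(a) $|\mathrm EA_s(S_s,V_s)-\bar A_s|\le C\sqrt\rho$.*

*(b) If $\sum_s\bar A_s^2\le C\tau$, then $\big\|\sum_s m_sA_s(S_s,V_s)\big\|_q\le C\sqrt\tau\,|m|$ for all $m\in\mathbb R^d$.*

*Proof.* (a) Omitting summand $k$ changes the expectation by at most $C\sqrt{\pi_k}\le C\sqrt\rho$. Now replace the $\xi_{ks}$ one at a time by Gaussian vectors with the same covariance matrices. By a second-order Taylor expansion, each of the two vectors $x$ involved in step $k$ causes an error of at most
$$C\,\mathrm E\min(|x|^2,|x|^3)\le C\{\mathrm E|x|^2\,\mathrm E\ell(x)\}^{1/2}\le C\pi_k\sqrt\rho .$$
For Gaussian summands, $\mathrm E\|V_s-\Gamma_s\|^2\le C/n$. This proves (a).

(b) Call the sum $\Xi$. By (a), $|\mathrm E\Xi|\le C|m|(\tau+d\rho)^{1/2}\le C\sqrt\tau\,|m|$.

Let $\Delta_k$ be the change in $\Xi$ caused by inserting summand $k$. Let $w_{ks}$ be the value of $w$ at the sums without $k$, and put $M_k^2=\sum_sm_s^2w_{ks}^2$. Then $M_k$ is independent of $\xi_k$, and $\|M_k\|_q\le C|m|$ by Minkowski's inequality. We have $|\Delta_k|\le CM_k|\xi_k|$.

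Moreover, $\Delta_k$ is a linear form in $\xi_k$, with a coefficient vector of length at most $CM_k$, plus a remainder of size at most $CM_k\{\sum_s\ell(\xi_{ks})\}^{1/2}$. Integrating over $\xi_k$ alone gives
$$\mathrm E_{\xi_k}\Delta_k^2\le CM_k^2(\|\Omega_k\|+\pi_kd\rho)\le C\pi_k\tau M_k^2 .$$
Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. The martingale differences of $\Xi$ are $\mathrm E(\Delta_k\mid\mathcal F_k)-\mathrm E(\Delta_k\mid\mathcal F_{k-1})$. By (6.3), Minkowski's inequality and (6.2),
$$\mathrm E|\Xi-\mathrm E\Xi|^q\le C(\tau|m|^2)^{q/2}+C|m|^q(\eta\tau)^{q/2}.\qquad\square$$

### 6.2 The replacement argument

Let $\psi_1$ be a smooth cutoff that equals one for $\|v-I_r\|\le1/4$ and zero for $\|v-I_r\|\ge1/2$. Put
$$G_s(u,v)=\psi_1(v)\,g\big(v^{-1/2}(u+\delta_s)\big),\qquad \tilde F=\sum_sG_s(S_s,V_s).$$
Under the assumptions of Theorem 2.1, $G_s\in\mathcal G_6$.

**Proposition 6.2.** *Under the assumptions of Theorem 2.1, $|\mathrm E\phi(\tilde F/\tau)-\mathrm E\phi(F_\delta/\tau)|\le C\sqrt\eta$. This remains true if $g$ is replaced by $\mathbb R^2$-valued functions $g_s$ whose components are even and satisfy (S), with $\phi$ defined on $\mathbb R^2$.*

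*Proof.* All estimates can be applied componentwise, so we use scalar notation. We replace the error vectors one at a time by Gaussian vectors with the same covariance matrices. Every intermediate array satisfies (6.1).

Fix step $k$, and let $x$ be either $\xi_k$ or its substitute. Let $S_s',V_s',F'$ be formed without summand $k$.

*Step 1: cancellation.* The Taylor terms of $y\mapsto G_s(S_s'+y,V_s'+yy^\top)$ of degrees one to three are
$$P_{1s}(y)=\partial_uG_s[y],\qquad P_{2s}(y)=\tfrac12\partial_u^2G_s[y,y]+\partial_vG_s[yy^\top],$$
$$P_{3s}(y)=\tfrac16\partial_u^3G_s[y,y,y]+\partial_u\partial_vG_s[y,yy^\top],$$
with derivatives taken at $(S_s',V_s')$. Their coefficients belong to $\mathcal G_3$.

Evaluate them instead at $(Z_s,I_r)$, and suppose first that $\delta_s=0$. Then $P_{1s}$ and $P_{3s}$ have mean zero, because $g$ is even. The mean of $P_{2s}(y)$ is the derivative at $t=0$ of
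$$\mathrm EG_s\big(\mathcal N(0,I_r+tyy^\top),\,I_r+tyy^\top\big).$$
For small $t$ this expectation equals $\mathrm Eg(Z_s)$, so $P_{2s}$ has mean zero as well. This is where studentization enters.

For general $\delta_s$, the Gaussian mean of $P_{js}(y)$ is therefore $O(|\delta_s||y|^j)$. Since $|\delta|^2\le\tau$, Lemma 6.1(b) applies to all three terms.

*Step 2: the increment.* Inserting $x$ changes $F'$ by $\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=\sum_sP_{1s}(x_s),\qquad \Delta_2=\sum_s\mathbb 1\{|x_s|\le1\}(P_{2s}+P_{3s})(x_s),\qquad |\Delta_3|\le C\sum_sw(S_s',V_s')\,\ell(x_s).$$
Condition on $x$ and apply Lemma 6.1(b), first with $m_s=|x_s|$ and then with $m_s=|x_s|^2\mathbb 1\{|x_s|\le1\}$. Together with (6.2), this yields
$$\mathrm E|\Delta_1|^q\le C\pi_k\eta^{q/2}\tau^q,\qquad \mathrm E\Delta_2^2\le C\pi_k\eta\tau^2,\qquad \mathrm E|\Delta_3|\le C\pi_k\eta\tau.\tag{6.4}$$

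Write $\mathrm E_x$ for integration over $x$. Removing the indicator from the quadratic part of $\mathrm E_x\Delta_2$ costs at most $C\pi_kd\rho$ in $L^1$. To the cubic part we apply Lemma 6.1(b) with $m_s=\mathrm E|x_s|^3\mathbb 1\{|x_s|\le1\}\le C\pi_k\sqrt\rho$. Thus
$$\mathrm E\Big|\mathrm E_x\Delta_2-\sum_s\mathrm E_xP_{2s}(x_s)\Big|\le C\pi_k\sqrt\eta\,\tau.\tag{6.5}$$

*Step 3: the variance of the linear term.* We claim that
$$\mathrm E\Delta_1^2\le C\pi_k\tau^2.\tag{6.6}$$
Let $\nabla=(\partial_uG_s(S_s',V_s'))_s$, so that $\mathrm E\Delta_1^2=\mathrm E|\Omega_k^{1/2}\nabla|^2$. By Step 1 and Lemma 6.1(a), $|\mathrm E\nabla|^2\le C\tau$. The mean of $\nabla$ thus contributes at most $C\pi_k\tau^2$.

Let $\nabla^{(l)}$ be computed without summand $l$. The Efron–Stein inequality gives
$$\mathrm E|\Omega_k^{1/2}(\nabla-\mathrm E\nabla)|^2\le\sum_{l\ne k}\mathrm E|\Omega_k^{1/2}(\nabla-\nabla^{(l)})|^2 .$$
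Here $\nabla-\nabla^{(l)}=\mathcal D\xi_l+\varrho$, where $\mathrm E|\varrho|^2\le C\pi_ld\rho$. The matrix $\mathcal D$ is block diagonal and independent of $\xi_l$, and its blocks $\mathcal D_s=\partial_u^2G_s$ have bounded second moments. Therefore
$$\mathrm E|\Omega_k^{1/2}\mathcal D\xi_l|^2=\mathrm E\operatorname{tr}(\Omega_k\mathcal D\Omega_l\mathcal D)\le\sum_{s,s'}\mathrm E(\|\mathcal D_s\|\|\mathcal D_{s'}\|)\,\|\Omega_{k,ss'}\|_F\|\Omega_{l,ss'}\|_F\le C\pi_k\pi_l\tau^2 .$$
Also $\mathrm E|\Omega_k^{1/2}\varrho|^2\le C\pi_k\pi_l\tau^2$. Summation over $l$ proves (6.6).

*Step 4: summation.* Put $A=\Delta_1/\tau$ and $B=\Delta_2/\tau$, and evaluate $\phi,\phi',\phi''$ at $F'/\tau$. Then
$$\phi\big((F'+\Delta_1+\Delta_2+\Delta_3)/\tau\big)=\phi+\phi'\cdot(A+B)+\tfrac12\phi''A^2+O\big(\min(A^2,|A|^3)+|AB|+B^2+|\Delta_3|/\tau\big).$$
We have $\min(A^2,|A|^3)\le\sqrt\eta\,A^2+\eta^{1-q/2}|A|^q$. By (6.4) and (6.6), the remainder has expectation $O(\pi_k\sqrt\eta)$.

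Next, $\mathrm E_xA=0$, while $\mathrm E_xA^2$ and $\sum_s\mathrm E_xP_{2s}(x_s)$ depend on the law of $x$ only through $\Omega_k$. In view of (6.5), step $k$ costs $O(\pi_k\sqrt\eta)$. All steps together cost $O(\sqrt\eta)$.

*Step 5: Gaussian errors.* Now $(S_s)_s\sim\mathcal N(0,\Omega)$ is independent of the empirical variances. In every $L^p$ we have $\|V_s-\hat M_s\|=O(1/n)$ and $\|\hat M_s-I_r\|=O(n^{-1/2})$. Up to an $L^1$ error $O(d/n)$, it follows that
$$\tilde F=\sum_sg(S_s+\delta_s)+\sum_{i,s}\partial_vG_s(S_s,I_r)[b_{is}b_{is}^\top]\,\big(\hat\sigma_{is}^2/\sigma_{is}^2-1\big).$$
The first sum has the law of $F_\delta$. Within group $i$, the normalized variances have covariances $2(R^{(i)}_{ss'})^2/(n_i-1)$. The second moment of the second sum is thus at most
$$\frac Cn\sum_i\sum_{s,s'}|b_{is}|^2|b_{is'}|^2(R^{(i)}_{ss'})^2\le\frac{C\omega^2}n\le C\eta\tau^2,$$
where we used $\omega\le\min(\tau,rd)$. $\square$

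### 6.3 Proofs for smooth combining functions

The bootstrap statistics do not depend on $\mu$, so we put $\delta=0$ whenever we consider them.

**Lemma 6.3.** *Let $\max_s|\delta_s|\le K$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cde^{-cn}$ such that $Q_{Ns}\mathbb 1_{\mathcal E}$ and $Q_{Ns}^\star\mathbb 1_{\mathcal E}$ have bounded moments of every order.*

*Proof.* Fix a group and an endpoint, and work with standardized errors. The empirical variance $\hat\sigma^2$ is a $U$-statistic with kernel $(x-y)^2/2$. By (2), this kernel can be truncated at a constant so that its mean remains at least $3/4$. Hoeffding's inequality for bounded $U$-statistics [10] gives $\Pr(\hat\sigma^2<1/2)\le e^{-cn}$.

Let $\nu=\#\{k:e_k^2>n_i\}$. This variable is binomial with mean at most one. It has bounded moments, and $\Pr(\nu>n_i/4)\le Ce^{-n/4}$. The sum $S^\circ=n_i^{-1/2}\sum_ke_k\mathbb 1\{e_k^2\le n_i\}$ has bounded moments by (6.3). The Cauchy–Schwarz inequality gives
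$$n_i\bar e^2\le2(S^\circ)^2+2\nu(\hat\sigma^2+\bar e^2).$$
If $\hat\sigma^2\ge1/2$ and $\nu\le n_i/4$, the one-sample statistic $t_i^2=n_i\bar e^2/\hat\sigma^2$ is therefore at most $8(S^\circ)^2+4\nu$.

For the bootstrap put $U=\sum_kX_k^\star/(\sum_kX_k^{\star2})^{1/2}$, with $0/0=0$. Conditionally on the data and on the $|W_k|$, this is a Rademacher sum of variance at most one. Hence $\Pr(|U|>x)\le2e^{-x^2/2}$. If $U^2\le n_i/2$, then $t_i^{\star2}=(n_i-1)U^2/(n_i-U^2)\le2U^2$.

Let $\mathcal E$ be the intersection of these three events over all groups and endpoints. The matrix $\hat D_s^{1/2}H^\top(H\hat D_sH^\top)^+H\hat D_s^{1/2}$ is a projection, and so is its bootstrap version. On $\mathcal E$ we also have $\hat M_s\succeq I_r/2$. Thus $Q_{Ns}\le2\sum_it_i^2+4|\delta_s|^2$ and $Q^\star_{Ns}\le\sum_it_i^{\star2}$. $\square$

For endpoint $s$, let $\bar y_s\in\mathbb R^{7a}$ collect the group averages of the centered variables
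$$e,\quad We,\quad W^2e,\quad W,\quad e^2-1,\quad W^2e^2-1,\quad W^2-1 .$$
Let $Y_s$ collect the first four averages of each group, multiplied by $\sqrt{n_i}$. On $\{|\bar y_s|\le1\}$ we have $e_{ks}^2\le2n_i$. Truncation and (6.3) therefore give
$$\mathrm E|Y_s|^p\,\mathbb 1\{|\bar y_s|\le1\}\le C_p\qquad\text{for all }p.\tag{6.7}$$

The von Bahr–Esseen inequality states that $\mathrm E|\sum\zeta_k|^t\le2\sum\mathrm E|\zeta_k|^t$ for independent centered variables and $1\le t\le2$. With $t=\min(q,4)/2$ it yields $\Pr(|\bar y_s|>1/200)\le Cn^{1-t}$, and $n^{1-t}=\rho^{\theta}$ for some $\theta=\theta(q)>1$. By Hölder's inequality,
$$\mathrm E|\Xi|\,\mathbb 1\{|\bar y_s|>1/200\}\le C\rho\tag{6.8}$$
for every variable $\Xi$ with bounded moments of all orders.

**Proof of Theorem 2.1.** On $\{|\bar y_s|\le1/100\}$ we have $h(Q_{Ns})=G_s(S_s,\hat M_s)$ and $\|\hat M_s-V_s\|\le C(1+|Y_s|)^2/n$. By (6.7), (6.8) and Lemma 6.3,
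$$\mathrm E\,\mathbb 1_{\mathcal E}|F_N-\tilde F|\le Cd\rho=C\eta\tau .$$
Proposition 6.2 completes the proof. $\square$

**Proof of Theorem 3.1 under (S).** Form $S_s^\star,V_s^\star,\tilde F^\star$ from the summands $W_k\xi_{ks}$. Let $S_{is}$ be the part of $S_s$ that comes from group $i$. The standardized bootstrap contrast is $S_s^\star-\sum_i\bar W_iS_{is}$, and the standardized bootstrap variance in group $i$ is
$$\frac{n_i}{n_i-1}\Big\{\overline{W^2e^2}-2\bar e\,\overline{W^2e}+\bar e^2\,\overline{W^2}-(\overline{We}-\bar W\bar e)^2\Big\}.$$
On $\{|\bar y_s|\le1/100\}$ it follows that $\|\hat M_s^\star-V_s^\star\|\le C(1+|Y_s|)^2/n$. Taylor's formula gives, on this event,
$$h(Q_{Ns}^\star)=G_s(S_s^\star,V_s^\star)-\sum_i\bar W_i\,\partial_uG_s(S_s^\star,V_s^\star)[S_{is}]+O\big((1+|Y_s|)^C/n\big).$$

To control the middle term, fix $i$ and consider the array with blocks $(W_k\xi_{ks},\,\mathbb 1\{k\text{ in group }i\}\xi_{ks})\in\mathbb R^{2r}$. It satisfies (6.1), and its two halves are uncorrelated. Let $\psi_2$ be a smooth cutoff that equals one for $\|v\|\le4$ and zero for $\|v\|\ge5$. The function
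$$A_s(u,v)=\psi_2(v)\,\partial_uG_s(u_1,v_{11})[u_2]$$
belongs to $\mathcal G_3$ and has $\bar A_s=0$. Its value $A_{is}$ at the sums of this array equals $\partial_uG_s(S_s^\star,V_s^\star)[S_{is}]$ on $\{|\bar y_s|\le1/100\}$. By Lemma 6.1(b),
$$\mathrm E\Big|\bar W_i\sum_sA_{is}\Big|\le Cn^{-1/2}\sqrt{\tau d}\le C\sqrt\eta\,\tau .$$
Using (6.7), (6.8) and Lemma 6.3 again, we obtain $\mathrm E\,\mathbb 1_{\mathcal E}|F_N^\star-\tilde F^\star|\le C\sqrt\eta\,\tau$.

Now let $W_k'$ be an independent second set of weights, leading to the statistic $F_N^{\star\prime}$. The errors $(W_k\epsilon_k,W_k'\epsilon_k)$ define a model with $2d$ endpoints and matrix $\Omega\oplus\Omega$. It satisfies (1) and (2) with a larger $K$. Apply Proposition 6.2 to this model, with scale $2\tau$, with $g_s=(g,0)$ on the first half and with $g_s=(0,g)$ on the second.

Put $\bar\phi=\mathrm E\phi(F_0/\tau)$. Up to errors $O(\sqrt\eta+de^{-cn})$, we obtain
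$$\mathrm E\phi(F_N^\star/\tau)=\bar\phi,\qquad \mathrm E\phi(F_N^\star/\tau)\phi(F_N^{\star\prime}/\tau)=\bar\phi^2 .$$
The left-hand sides are the first two moments of $\mathrm E\{\phi(F_N^\star/\tau)\mid X\}$, which proves the claim. $\square$

### 6.4 Proofs for non-smooth combining functions

Let $J_s=\psi_3(\bar y_s)$, where $\psi_3$ is a smooth cutoff with values in $[0,1]$ that equals one for $|y|\le1/200$ and zero for $|y|\ge1/100$. Let $\mathbf t_s^\star$ be the bootstrap version of $\mathbf t_s$. Products with $J_s$ are understood to be zero when $J_s=0$.

**Lemma 6.4.** *Let $\max_s|\delta_s|\le K$, $0<\kappa\le1/4$ and $M>0$. Let $\mathcal S$ consist of one endpoint, or of two endpoints $s,s'$ with $\|\Omega_{ss'}\|\le1/2$. If $u=(u_s)_{s\in\mathcal S}$ satisfies $n^\kappa\le|u|\le n^{1/2-\kappa}$, then*
$$\Big|\mathrm E\prod_{s\in\mathcal S}J_s\exp(\mathrm iu_s^\top\mathbf t_s)\Big|\le C_{\kappa,M}\,n^{-M}.$$
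*The same holds for $\mathbf t_s^\star$.*

*Proof.* Where $J_s>0$, both $\mathbf t_s$ and $\mathbf t_s^\star$ have the form $\Lambda_s(\bar y_s)\binom{Y_s}{1}$. The matrix function $\Lambda_s$ has bounded derivatives of all orders near the support of $\psi_3$. Write $\bar y$ and $Y$ for the vectors stacked over $\mathcal S$.

Put $\vartheta=n^\kappa/|u|^2$, so that $\vartheta\le n^{-\kappa}$ and $\vartheta n\ge n^{3\kappa}$. Among the first $\lceil\vartheta n_i\rceil$ individuals of group $i$, call $k$ *free* if $|W_k|\le C_1$ and $|e_{ks}|\le C_1$ for $s\in\mathcal S$. By (2), we can choose the constant $C_1$ so that:

- each of these individuals is free with probability at least $3/4$;
- given that $k$ is free, the covariance matrices of $(e_{ks})_{s\in\mathcal S}$ and $(W_ke_{ks})_{s\in\mathcal S}$ are within $1/4$ of the unconditional ones in operator norm.

Let $\mathcal F$ be generated by the set of free individuals and by the variables of all other individuals. Outside an $\mathcal F$-measurable event of probability at most $Ce^{-c\vartheta n}$, which we discard, group $i$ has at least $\vartheta n_i/2$ free members. Given $\mathcal F$, the free individuals are independent and bounded.

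Put $y^0=\mathrm E(\bar y\mid\mathcal F)$, $Y^0=\mathrm E(Y\mid\mathcal F)$ and $z=\bar y-y^0$. Then $|z|\le C\vartheta$, and for every $p$,
$$|u|\,\|z\|_p\le C_p|u|\sqrt{\vartheta/n}\le C_pn^{-1/4}.$$

Keep $Y$ fixed and expand the product in the lemma in the variable $\bar y$ around $y^0$, with a remainder of order $m$. The remainder is at most $C\{|u|(1+|Y|)|z|\}^m$, and it vanishes unless all $|\bar y_s|\le1$. By (6.7), its expectation is $O(n^{-m/4})$.

The Taylor polynomial vanishes unless all $|y_s^0|\le1/100$. On that event $Y^0$ has bounded moments, by (6.7) and Jensen's inequality. The Taylor polynomial equals
$$\exp\Big\{\mathrm i\sum_su_s^\top\Lambda_s(y_s^0)\tbinom{Y_s}{1}\Big\}$$
times a polynomial of degree less than $2m$ in $(z,Y-Y^0)$, with $\mathcal F$-measurable coefficients of size $O(|u|^m(1+|Y^0|)^m)$.

Split the free individuals into $2m$ batches, each containing at least $c\vartheta n_i$ members of every group $i$. Expand the polynomial in the centered batch sums, which have bounded conditional moments. Each monomial omits at least one batch. Its conditional expectation therefore contains, as a factor, the characteristic function of that batch's contribution to the exponent.

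It remains to bound this factor. Let $\theta_s=\hat M_s^{-1/2}u_s$, with $\hat M_s$ (or $\hat M_s^\star$) evaluated at $y_s^0$. Then $|\theta|\asymp|u|$. Put $v_i=(\theta_s^\top b_{is})_{s\in\mathcal S}$. A free individual $k$ of group $i$ contributes $n_i^{-1/2}\sum_s v_{is}e_{ks}$ to the exponent. In the bootstrap case this is multiplied by $W_k$ minus an $\mathcal F$-measurable bounded constant. By the symmetry of $W_k$, that constant can only increase the variance.

Each contribution is bounded by $Cn^{-\kappa}$, so its characteristic function has modulus at most $\exp(-\text{variance}/4)$. Furthermore, $\sum_i|v_i|^2=|\theta|^2$, and
$$\sum_iv_i^\top R^{(i)}_{\mathcal S\mathcal S}\,v_i=\theta^\top\Omega_{\mathcal S\mathcal S}\,\theta\ge|\theta|^2/2 .$$
The conditional variances in a batch thus sum to at least $c\vartheta|\theta|^2\ge cn^\kappa$. Altogether, the expectation is $O(n^{-m/4}+n^me^{-cn^\kappa})$. Take $m\ge4M$. $\square$

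**Proof of Theorem 2.2, and of Theorem 3.1 under (R$_\gamma$).** We may assume $\varepsilon\le1$. Put
$$\kappa=\varepsilon/200,\qquad U_0=n^\kappa,\qquad U_1=n^{1/2-\kappa},\qquad L=n^\nu,$$
where $0<\nu<\kappa$ will be chosen small. Exponents denoted by $C_2$ depend only on $K$ and $r$, and $M$ is arbitrarily large.

Let $\mathsf k$ be a radial Schwartz function on $\mathbb R^r$ whose Fourier transform equals one for $|u|\le1/2$ and zero for $|u|\ge1$. Define the radial functions
$$g_U=\big(g\,\mathbb 1\{|\cdot|\le2L\}\big)*\big(U^r\mathsf k(U\cdot)\big).$$
They are bounded by $CL^K$. We first show that, for $U\in\{U_0,U_1\}$,
$$\mathrm EJ_s|g-g_U|(\mathbf t_s)\le CL^{C_2}U^{-\gamma}.\tag{6.9}$$

The event $|\mathbf t_s|>L$ contributes $O(n^{-M})$ by (6.7). Let $|z|\le L$. Since $\mathsf k$ is even, integrates to one and decays rapidly,
$$|g-g_U|(z)\le C\operatorname{osc}_{L/U}(x)+O(n^{-M})\qquad\text{whenever }|x-z|<1/U .$$
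Esseen's concentration inequality [5], followed by Lemma 6.4 with parameter $\nu$, gives
$$\sup_x\mathrm EJ_s\mathbb 1\{|\mathbf t_s-x|<1/U\}\le CU^{-r}\int_{|u|\le U}|\mathrm EJ_se^{\mathrm iu^\top\mathbf t_s}|\,du\le CU^{-r}L^r .$$
Average the first bound over $x$ in the ball of radius $1/U$ around $z=\mathbf t_s$, and take expectations. Condition (R$_\gamma$) then yields (6.9).

Now decompose
$$g-g_{U_0}=(1-J_s)(g-g_{U_0})+J_s(g-g_{U_1})+J_s(g_{U_1}-g_{U_0}).$$
All three functions are radial, so they can be evaluated at $Q_{Ns}$ and summed over $s$.

By (6.8), (6.9) and Lemma 6.3, the first two sums have $L^1$ norm on $\mathcal E$ at most
$$CdL^{C_2}(\rho+U_1^{-\gamma})\le C\tau L^{C_2}n^{2\kappa-\varepsilon/2}.$$

For the third sum we compute the second moment. At most $4\omega^2$ pairs $(s,s')$, the diagonal included, have $\|\Omega_{ss'}\|>1/2$. By (6.9) and the Cauchy–Schwarz inequality, each of them contributes at most $CL^{C_2}U_0^{-\gamma}$.

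The Fourier transform of $g_{U_1}-g_{U_0}$ is supported in $\{U_0/2\le|u|\le U_1\}$, and its $L^1$ norm is bounded by a power of $n$. By Fourier inversion and Lemma 6.4, each remaining pair contributes $O(n^{-M})$. Since $d\le\tau n$, the second moment is at most $C\tau^2L^{C_2}n^{-\gamma\kappa}$.

For small $\nu$, replacing $g$ by $g_{U_0}$ therefore changes $F_N/\tau$ by $O(n^{-c})$ in $L^1$ on $\mathcal E$. The same argument applies to $F_N^\star$. It also applies to $F_\delta$, with $J_s=1$ and $\mathbf t_s=Z_s+\delta_s$, for which Lemma 6.4 is immediate.

Finally, $g_{U_0}/A$ satisfies (S) for $A=CL^KU_0^6$, and $\phi(A\,\cdot)/A^3\in\Phi$. The results under (S) give errors of at most $CA^6(n^{-\varepsilon/4}+de^{-cn})$. Since $36\kappa<\varepsilon/4$, this is of the form (2.2) for small $\nu$. $\square$

### 6.5 The Gaussian counterpart and the examples

**Lemma 6.5.** *Let $g$ be of polynomial growth and $\max_s|\delta_s|\le K$. The constants here may depend on $g$.*

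*(a) $\operatorname{Var}F_\delta\le C\omega(\omega+|\delta|^2)$. If $h$ is monotone and not almost everywhere constant, then $\operatorname{Var}F_0\ge c\omega^2$.*

*(b) Under (C), $\mathrm EF_\delta-\mathrm EF_0\ge c|\delta|^2$. Moreover, $\sup_x\Pr(|F_\delta-x|\le\epsilon\omega)\to0$ as $\epsilon\to0$, uniformly in $d$, $\Omega$ and $\delta$.*

*Proof.* The function $\bar g(y)=\mathrm Eg(Z_s+y)$ is smooth and even.

(a) The linear Hermite component of $g(Z_s+\delta_s)$ has coefficient $\nabla\bar g(\delta_s)=O(|\delta_s|)$. These components contribute at most $C\omega|\delta|^2$ to the variance. By Mehler's formula, the parts of degree at least two for endpoints $s$ and $s'$ have covariance at most $C\|\Omega_{ss'}\|^2$. This proves the upper bound. The quadratic component of $F_0$ is $(|Z|^2-rd)\operatorname{Cov}(h(\chi_r^2),\chi_r^2)/(2r)$, which gives the lower bound.

(b) Under (C), the Hessian of $\bar g$ is positive definite everywhere. This proves the first claim.

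For the second, let $\zeta\sim\mathcal N(0,\Omega^2/\omega)$ be independent of $Z$, and consider the convex function
$$\Psi(t)=\sum_sg(Z_s+\delta_s+t\zeta_s),\qquad0\le t\le1 .$$
Diagonalizing $\Omega$ shows that the Kullback–Leibler divergence of $Z+t\zeta$ from $Z$ is at most $t^4/4$. Their total variation distance is hence at most $t^2$.

Let $\mathsf m(z)$ be the smallest eigenvalue of the Hessian of $g$, and put $\mathsf m_s=\mathsf m(Z_s+\delta_s+t\zeta_s)$. For fixed $t$, almost surely $\Psi''(t)\ge\sum_s\mathsf m_s|\zeta_s|^2$. The argument of $\mathsf m_s$ is Gaussian, with bounded mean and covariance between $I_r$ and $2I_r$. Thus $\Pr(\mathsf m_s\le y)\le p(y)$ for a function $p$ that depends only on $g$ and $K$ and tends to zero as $y\to0$. The Cauchy–Schwarz inequality gives
$$\mathrm E\sum_s|\zeta_s|^2\mathbb 1\{\mathsf m_s\le y\}\le\omega\sqrt{3p(y)} .$$
Also, $|\zeta|^2/\omega$ is a convex combination of $\chi_1^2$ variables. Markov's inequality, applied to the total weight of those that are at most $2b$, gives $\Pr(|\zeta|^2\le b\omega)\le2\Pr(\chi_1^2\le2b)$. Hence
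$$\Pr\{\Psi''(t)<by\omega/2\}\le2\Pr(\chi_1^2\le2b)+2\sqrt{3p(y)}/b .$$
Given $\theta\in(0,1)$, we can therefore choose $c_\theta>0$ such that $\Pr\{\Psi''(t)<c_\theta\omega\}\le\theta$ for all $t$.

Consider the set of $t$ at which $|\Psi(t)-x|\le\epsilon\omega$ and $\Psi''(t)\ge c_\theta\omega$. Suppose that it has measure $l$ within one of the at most two monotonicity intervals of $\Psi$. Integrating twice shows that $\Psi$ varies over it by at least $c_\theta\omega l^2/2$. Hence $l\le2\sqrt{\epsilon/c_\theta}$. Averaging over $t\in[0,\theta]$ gives
$$\Pr(|\Psi(0)-x|\le\epsilon\omega)\le\theta^2+\theta+4\theta^{-1}\sqrt{\epsilon/c_\theta}.$$
Let $\epsilon\to0$ and then $\theta\to0$. $\square$

**Lemma 6.6.** *Let $g$ be of polynomial growth. If $h$ is monotone, then (R$_1$) holds. If $g$ is convex, then (R$_2$) holds. The constant depends only on $r$ and the growth bound.*

*Proof.* If $h$ is monotone, then
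$$\operatorname{osc}_t(z)\le2\big|h\big((|z|+2t)^2\big)-h\big((|z|-2t)_+^2\big)\big| .$$
The radial integral of this bound telescopes to $O(L^Ct)$.

If $g$ is convex, subtract a supporting affine function at $z$. This leaves second differences unchanged, and the result is convex, nonnegative and zero at $z$. The ball of radius $2t$ around $z$ lies in the convex hull of the points $z\pm t'\mathbf e_j$, where $t'=2\sqrt r\,t$. Therefore
$$\operatorname{osc}_t(z)\le2\sum_{j=1}^r\{g(z+t'\mathbf e_j)+g(z-t'\mathbf e_j)-2g(z)\}.$$
The integral over $[-L,L]^r$ telescopes in direction $j$. It is at most $CL^{r-1}t^2$ times a local Lipschitz constant of $g$, and that constant grows polynomially in $L$. $\square$

### 6.6 Proofs of the remaining results

**Proof of Corollary 4.1.** (a) Apply Theorems 2.1, 2.2 and 3.1 with $\tau=\omega$ to smooth approximations of indicators of half-lines. Lemma 6.5(b) controls the approximation error. This gives the first convergence. It also gives convergence in probability of the bootstrap distribution function at the quantiles of $F_0$ of any finitely many fixed levels. Monotonicity makes this convergence uniform. The statement about the level follows.

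(b) By Lemma 6.5, the laws of $(F_0-\mathrm EF_0)/\omega$ are tight, and their limits are continuous. Their distribution functions are log-concave by Prékopa's theorem, since $F_0$ is a convex function of a Gaussian vector. Every limit distribution function is thus log-concave, and hence strictly increasing where it lies in $(0,1)$. Consequently,
$$c^\star_{1-\alpha}-c_{1-\alpha}=o_P(\omega),\qquad c_{1-\alpha}-\mathrm EF_0=O(\omega).$$

Pass to a subsequence along which $|\delta|^2/\omega$ is bounded or tends to infinity, and take $\tau=\max(\omega,|\delta|^2)$. In the bounded case, the claim follows from the theorems of Section 2 and Lemma 6.5(b). In the other case, Lemma 6.5 gives $(F_\delta-\mathrm EF_0)/\tau\ge c-o_P(1)$. By the theorems of Section 2, the same holds for $F_N$. Both rejection probabilities then tend to one. $\square$

**Proof of Proposition 3.2.** With probability tending to one, all empirical variances are positive. Given such data, the bootstrap sample is a Gaussian null model whose matrix $\hat\Omega$ has trace $rd$ and rank at most $N$. Its effective dimension is at most $N$, so $\|\hat\Omega\|_F\ge d/\sqrt N$.

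Put $l=(\omega d/\sqrt N)^{1/2}$. Since $f/N\to\infty$, we have $\omega=o(l)$ and $l=o(d/\sqrt N)$. Theorem 2.1, applied conditionally with $q=8$, and Lemma 6.5(b) show that the bootstrap law gives mass $o_P(1)$ to $[rd-l,rd+l]$. By Theorem 2.1 and Lemma 6.5(a), the law of $Q_N$ gives this interval mass $1-o(1)$. $\square$

**Proof of Theorem 4.2.** Number the groups so that $H_1\ne0$. Put
$$p=\lambda/n,\qquad c_0=\tfrac12\big(K^{1/q}-\|\mathcal N(0,1)\|_q\big),\qquad A=c_0p^{-1/q}.$$
Then $pA^2=c_0^2\lambda^{1-2/q}\rho$.

Under $P_0$, start with independent standard normal vectors. Add $A(I_k-p)\mathbf 1_d$ to observation $k$ of group 1, where the $I_k$ are independent Bernoulli($p$) variables. All means are zero and all variances are at least one. Since $\|A(I_k-p)\|_q\le2c_0$, condition (2) holds.

Let $P_1$ be the conditional law given that all $I_k$ vanish. This event has probability $(1-p)^n$, which proves (c).

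Under $P_0$, each off-diagonal block of $\Omega$ has Frobenius norm $(1+o(1))|H_1|^2pA^2$. Since $d\rho^2\to\infty$, we get $\omega\sim|H_1|^2d\,pA^2$. This proves (a), with $C_0=r^2/(c_0|H_1|)^4$.

Under $P_1$, group 1 is shifted by $-pA\mathbf 1_d$. Hence $\max_s|\delta_s|\to0$ and $|\delta|^2=\lambda|H_1|^2d\,pA^2$, while $\omega=\sqrt{rd}=o(|\delta|^2)$. Gaussian errors satisfy (2) with $2q$ in place of $q$ and a larger $K$. Corollary 4.1(b) therefore applies and proves (b).

For (d), apply Theorems 2.1 and 3.1 under $P_1$, with exponent $2q$ and $\tau=|\delta|^2$. They give
$$(Q_N-rd)/\tau\to1,\qquad (Q_N^\star-rd)/\tau\to0$$
in probability. Thus there are intervals $\mathcal I_n$ of length $o(\tau)$, centered at $rd+\tau$, with $P_1(Q_N\in\mathcal I_n)\to1$. By (c),
$$P_0(Q_N\in\mathcal I_n)\ge e^{-\lambda}-o(1).$$
Under $P_0$ we have $\omega\sim\tau/\lambda$, so Lemma 6.5(b) shows that the Gaussian counterpart gives $\mathcal I_n$ mass $o(1)$. Again by (c), the bootstrap law gives $\mathcal I_n$ mass $o(1)$ on an event of $P_0$-probability at least $e^{-\lambda}-o(1)$. Both convergences therefore fail. $\square$
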